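# A Short Proof of DAG Recovery by Sequential Edge Orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a restricted additive noise model, the joint distribution determines the causal directed acyclic graph (DAG). Huang and Zhou (2025) recover this DAG from its equivalence class by successively orienting edges that satisfy a pairwise additive noise model (PANM). We give a short proof of their recovery theorem. One invariant replaces their case analysis: the two ends of an undirected edge have the same identified parents, unless acyclicity already forces the direction of the edge.

One qualification is unavoidable. The original argument takes for granted that a hidden confounder or mediator always breaks the PANM. A three-node example shows that this premise can fail, and that the theorem is then false for an arbitrary order of search. We prove the theorem for every search order under that premise, and for an explicit search order without it. We also characterize the successful executions exactly.

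## 1. Introduction

Conditional independence relations determine a causal DAG only up to Markov equivalence. The equivalence class is described by a completed partially directed acyclic graph (CPDAG), in which some edges have no direction. An additive noise model (ANM),

$$
X_v=f_v(X_{\mathrm{pa}_0(v)})+\varepsilon_v,\qquad v=1,\dots,p, \tag{1}
$$

carries more information. Here $\mathrm{pa}_0(v)$ is the parent set of $v$ in the true DAG $\mathcal G_0$, and the noises are jointly independent. Outside exceptional cases, regressing a cause on its effect does not leave an independent residual, and this asymmetry can be used to direct the remaining edges.

### 1.1 Relevant Work

Hoyer et al. (2008) established the asymmetry for two variables. Peters et al. (2014) extended it to restricted ANMs on any number of variables by a conditioning argument, which we reuse. The RESIT algorithm (Mooij et al., 2009; Peters et al., 2014) finds a causal ordering by repeatedly removing a sink.

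Huang and Zhou (2025) instead orient the CPDAG edge by edge, conditioning only on the parents found so far; see also Huang (2026). Their main theorem (Section 3.2 of their paper) states that this procedure returns $\mathcal G_0$. Their proof (Appendix C.1) is the only one we know. It looks for an undirected edge whose endpoints have all their other parents identified. To find one, it picks two extremal nodes in an undirected component and asks which step drew an obstructing arrow. It then excludes eight configurations on four nodes. We look for the same kind of edge, and we borrow the idea of tracing an arrow to its origin.

Our invariant is modeled on Lemma 1 of Meek (1995) and on its proof by minimal counterexample. That lemma says that the ends of an undirected edge in a CPDAG have the same parents. The same holds in interventional essential graphs (Hauser and Bühlmann, 2012; Choo and Shiragur, 2023). It fails in the graphs considered here, which are closed under only one of Meek's rules. Our choice of the earliest node with an unresolved parent follows the Find-Edge procedure of Chickering (1995).

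### 1.2 Contribution of This Work

We weaken Meek's property so that it survives every iteration of the procedure. This leads to three results:

- A proof that the procedure never stalls, with two cases in place of the eight configurations and no use of undirected components.
- A proof, from the same invariant, that the orientations are correct, together with the exact condition under which they are. The original proof asserts this step on the strength of an earlier informal discussion.
- A counterexample when the search order is arbitrary, and a search order that succeeds for every restricted ANM.

We use two standard facts about CPDAGs and the bivariate theorem of Hoyer et al. (2008). We use no lemma of Huang and Zhou and no multivariate identifiability theorem.

Section 2 fixes notation and states the cited facts. Section 3 presents the procedure, the theorem and the invariant. Section 4 treats the search order, and Section 5 concludes. Complete proofs are in Appendix B.

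## 2. Preliminaries

### 2.1 Directed Acyclic Graph

All graphs have node set $V=\{1,\dots,p\}$, and we call a directed edge an *arrow*. In a partially directed graph $\mathcal G$, let $\mathrm{pa}_{\mathcal G}(v)$ be the set of nodes $k$ with $k\to v$. Let $\mathrm{nc}_{\mathcal G}(v)$ be the set of neighbors and children of $v$, that is, the nodes $k$ with $v-k$ or $v\to k$. These two sets partition the nodes adjacent to $v$.

A *v-structure* is a triple $a\to b\leftarrow c$ with $a$ and $c$ nonadjacent. Meek's *rule 1* turns $z\to x-y$ into $z\to x\to y$ when $z$ and $y$ are nonadjacent.

### 2.2 Markov Equivalence Class

Let $\mathcal E$ be the CPDAG of $\mathcal G_0$. We need the following facts.

- **(F1)** $\mathcal E$ has the skeleton of $\mathcal G_0$, its arrows belong to $\mathcal G_0$, and it contains both arrows of every v-structure of $\mathcal G_0$ (Verma and Pearl, 1990).
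- **(F2)** If $x\to y-w$ in $\mathcal E$, then $x\to w$ in $\mathcal E$ (Meek, 1995, Lemma 1).

Call $\mathcal G$ *correct* if it arises from $\mathcal E$ by orienting some undirected edges as in $\mathcal G_0$. In a correct graph, $a$ is a *missing parent* of $b$ if $a-b$ in $\mathcal G$ and $a\to b$ in $\mathcal G_0$. By (F1), such an edge lies in no v-structure of $\mathcal G_0$. Hence

$$
\text{a missing parent of } b \text{ is adjacent to every other node of } \mathrm{pa}_0(b). \tag{2}
$$

### 2.3 Additive Noise Models

We say that $X_v$ *has additive noise given* $S\subseteq V\setminus\{v\}$ if $X_v=g(X_S)+e$ with $e$ independent of $X_S$. By (1), this holds for $S=\mathrm{pa}_0(v)$.

We keep the usual regularity conventions of Hoyer et al. (2008) and Peters et al. (2014). Regression functions and noise densities are three times differentiable. Densities are positive and continuous, so that one may condition on a single value.

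An ANM is *restricted* if each edge satisfies a nondegeneracy condition after suitable conditioning. Appendix A states this condition, Condition 1, and gives the full definition. The proof of Theorem 1 uses the condition only through the following fact.

- **(F3)** If $(f,p_X,p_N)$ satisfies Condition 1, then the density $p_X(x)\,p_N(y-f(x))$ cannot be written as $p_Y(y)\,p_e(x-g(y))$ (Hoyer et al., 2008, Theorem 1).

## 3. Algorithm Overview

### 3.1 Pairwise Additive Noise Model

**Definition 1** (Huang and Zhou, 2025). An undirected edge $i-j$ of $\mathcal G$ satisfies the *PANM in the direction* $i\to j$ if $X_i$ has additive noise given $\mathrm{pa}_{\mathcal G}(i)$ and $X_j$ has additive noise given $\mathrm{pa}_{\mathcal G}(j)\cup\{i\}$. It *satisfies the PANM* if it does so in at least one direction.

Huang and Zhou also assume that these equations meet Condition 1 at every value of the conditioning variables. We do not need that assumption. Keeping it changes nothing below, since the equations of the edge we construct are true structural equations, for which they take it to hold.

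### 3.2 Sequential Edge Orientation

**Algorithm 1** (Huang and Zhou, 2025). Start from $\mathcal G=\mathcal E$. While $\mathcal G$ has an undirected edge, perform the following steps.

1. Select an undirected edge $i-j$ that satisfies the PANM. If there is none, leave the loop.
2. Identify the causal direction of this edge and orient it.
3. Orient $i\to k$ and $j\to k$ for every $k\in \mathrm{nc}_{\mathcal G}(i)\cap \mathrm{nc}_{\mathcal G}(j)$.
4. Apply rule 1 until it no longer applies.

Finally, close $\mathcal G$ under all of Meek's rules and return it.

In the original description, Step 2 is understood to return the true direction. We do not assume this, and carry out the step as follows. If $\mathcal G$ has a directed path between $i$ and $j$, follow its direction. Otherwise, take a direction in which the PANM holds. All our results remain valid if an oracle performs Step 2.

Step 3 is appropriate only for certain edges.

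**Definition 2.** An undirected edge $i-j$ of $\mathcal G$ is *clean* if no node of $\mathrm{nc}_{\mathcal G}(i)\cap \mathrm{nc}_{\mathcal G}(j)$ is a parent of $i$ or of $j$ in $\mathcal G_0$.

A node violating this requirement is a hidden confounder or mediator of the pair. Huang and Zhou (2025, Section 3.2) justify Step 3 by stating that such a node breaks the PANM. Their proof therefore rests on the following premise.

- **(H)** In a correct graph, every undirected edge that satisfies the PANM is clean.

We can now state the recovery theorem.

**Theorem 1.** *Let $(X_1,\dots,X_p)$ follow a restricted ANM with DAG $\mathcal G_0$, and run Algorithm 1 on the CPDAG of $\mathcal G_0$.*

*(a) An execution returns $\mathcal G_0$ if and only if every edge it selects is clean. In particular, under (H), every execution returns $\mathcal G_0$.*

*(b) Whether or not (H) holds, the algorithm returns $\mathcal G_0$ when Step 1 uses the search order of Section 4.2. That order is computed from the distribution and the CPDAG alone.*

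The proof is in Appendix B.1. Part (a) contains everything that the original argument establishes. Part (b) gives the original conclusion from the restricted ANM assumption alone, for one implementation of the unspecified search. Section 4.1 shows that the same cannot be true of all implementations.

### 3.3 Key Idea: Shared Parents

The proof rests on one graphical invariant, which involves neither the distribution nor the correctness of earlier steps.

**Lemma 2.** *Let $\mathcal G$ be the graph at the start of any iteration. If $w-y$ in $\mathcal G$ and $\mathcal G$ has no directed path from $w$ to $y$, then $\mathrm{pa}_{\mathcal G}(y)\subseteq \mathrm{pa}_{\mathcal G}(w)$.*

We apply it twice. First, it shows that the earliest node with a missing parent has only one, which supplies an edge satisfying the PANM. Second, it shows that the parents found so far form a conditioning set to which (F3) applies, which excludes the wrong direction in Step 2.

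The exception for directed paths is necessary. Take the DAG with arrows $1\to2$, $1\to3$, $2\to3$, $1\to4$ and $3\to4$, whose CPDAG is undirected. Selecting $1-2$ orients every edge except $1-4$. Node $3$ is then a parent of $4$ but not of $1$.

## 4. Order of the Search

### 4.1 A Confounded Edge That Satisfies the PANM

Regression among jointly Gaussian variables leaves an independent residual even under confounding; see, for example, Schultheiss and Bühlmann (2023, Section 2.3). This effect can be placed inside a nonlinear model. Let $W,\varepsilon_2,\varepsilon_3$ be independent standard normal variables, and set

$$
X_1=\operatorname{arsinh}W,\qquad X_2=\sinh X_1+\varepsilon_2,\qquad X_3=\sinh X_1+X_2^2+\varepsilon_3. \tag{3}
$$

**Proposition 3.** *Model (3) is a restricted ANM and is faithful to its DAG. In its CPDAG, the edge $2-3$ satisfies the PANM, including Condition 1, but is not clean. An execution that selects it first does not return $\mathcal G_0$.*

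The proof is in Appendix B.2. Thus (H) does not follow from the restricted ANM assumption, and it cannot be dropped from the second sentence of Theorem 1(a).

### 4.2 An Order That Always Succeeds

We order the nodes by a local version of RESIT, in the style of the sink removal of Dor and Tarsi (1992). Start with $R=V$. For $v\in R$, let $A(v)$ be the set of nodes of $R$ adjacent to $v$. Call $v$ *removable* if

- $\mathcal E$ has no arrow from $v$ into $R$, and
- $X_v$ has additive noise given $A(v)$.

Repeatedly delete a removable node from $R$ and place it before all nodes deleted earlier.

**Lemma 4.** *Under a restricted ANM, this process deletes every node and yields a topological ordering of $\mathcal G_0$.*

The proof is in Appendix B.3. For Theorem 1(b), list the undirected edges by increasing position of their later endpoint in this ordering. Step 1 selects the first listed edge that satisfies the PANM.

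## 5. Discussion

The recovery theorem has a graphical part and a distributional part. Lemma 2 settles the graphical part: after any sequence of clean selections that leaves an undirected edge, another clean edge satisfying the PANM is available. The distributional part is to avoid edges that are not clean, and the PANM alone does not always do so.

The order of Section 4.2 closes this gap in principle. It is not a computational improvement, since a topological ordering already determines $\mathcal G_0$ from $\mathcal E$. Usable sufficient conditions for (H) would therefore be of interest. They would also bear on the large-sample consistency theorem of Huang and Zhou, which invokes the recovery theorem and which we have not reexamined.

## Appendix A. Restricted Additive Noise Model

The following condition and definition are taken from Hoyer et al. (2008) and Peters et al. (2014).

**Condition 1.** Put $\xi=\log p_X$ and $\nu=\log p_N$. The triple $(f,p_X,p_N)$ satisfies the condition if the equation

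$$
\xi'''=\xi''\Big(\frac{f''}{f'}-\frac{\nu'''f'}{\nu''}\Big)-2\nu''f''f'+\nu'\Big(f'''+\frac{\nu'''f''f'}{\nu''}-\frac{(f'')^2}{f'}\Big) \tag{4}
$$

fails at some $(x,y)$ with $\nu''f'\neq0$. The derivatives of $\xi$ and $f$ are evaluated at $x$, and those of $\nu$ at $y-f(x)$.

**Definition 3.** For an arrow $a\to b$ of $\mathcal G_0$, call $S\subseteq V\setminus\{a,b\}$ *admissible* if it contains $\mathrm{pa}_0(b)\setminus\{a\}$ and contains no descendant of $b$. Model (1) is a *restricted ANM* if, for every arrow $a\to b$ and every admissible $S$, there is a value $x_S$ of positive density such that

$$
\big(f_b(\,\cdot\,,x_{\mathrm{pa}_0(b)\setminus\{a\}}),\ p_{X_a\mid X_S=x_S},\ p_{\varepsilon_b}\big)
$$

satisfies Condition 1.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

The algorithm never reverses or erases an arrow, so the sets $\mathrm{nc}_{\mathcal G}(v)$ only shrink over time. We begin with the invariant.

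**Proof of Lemma 2.** Rule 1 does not apply to $\mathcal G$. This follows from (F2) in the first iteration and from Step 4 afterwards.

Suppose the lemma fails. Then there is a triple $x\to y-w$ with $x\notin\mathrm{pa}_{\mathcal G}(w)$ and no directed path from $w$ to $y$. Choose one whose arrow $x\to y$ is oldest. By (F2), this arrow is not in $\mathcal E$.

Every parent of $y$ is adjacent to $w$, because rule 1 does not apply. None is a child of $w$, because there is no directed path from $w$ to $y$. Hence

$$
w\in \mathrm{nc}_{\mathcal G}(v)\quad\text{for all } v\in \mathrm{pa}_{\mathcal G}(y)\cup\{y\}. \tag{5}
$$

In particular, $x-w$. There are two cases.

- *Step 2 or Step 3 drew $x\to y$.* The edge selected in that iteration has $x$ as an endpoint, and both its endpoints lie in $\mathrm{pa}_{\mathcal G}(y)\cup\{y\}$. By (5), Step 3 then drew $x\to w$, a contradiction.
- *Step 4 drew $x\to y$.* There is an older arrow $z\to x$ with $z$ nonadjacent to $y$. No directed path leads from $w$ to $x$, since it would continue to $y$. By the choice of our triple, $z\to x-w$ forces $z\to w$. Then rule 1 applies to $z\to w-y$, a contradiction. ∎

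Next we restate (F3) in conditional form.

**Lemma 5.** *In a restricted ANM, if $S$ is admissible for $a\to b$, then $X_a$ does not have additive noise given $S\cup\{b\}$.*

**Proof.** Take $x_S$ from Definition 3, and let $f$ be the function in the corresponding triple. No node of $S\cup\{a\}$ is a descendant of $b$, so $\varepsilon_b$ is independent of $(X_a,X_S)$. Therefore

$$
p(x_a,x_b\mid x_S)=p(x_a\mid x_S)\,p_{\varepsilon_b}(x_b-f(x_a)).
$$

If $X_a=g(X_b,X_S)+e$ with $e$ independent of $(X_b,X_S)$, the same density equals $p(x_b\mid x_S)\,p_e(x_a-g(x_b,x_S))$. This contradicts (F3). ∎

**Proof of Theorem 1.** Consider an iteration that starts from a correct graph $\mathcal G$, as the first one does. We establish two claims.

*Claim 1. Some clean edge satisfies the PANM.*

Fix any topological ordering $\prec$ of $\mathcal G_0$, and let $b$ be the first node with a missing parent. Suppose it has two, $a\prec a'$. They are adjacent by (2). Since $a'\prec b$, the node $a'$ has no missing parent, so $a\to a'-b$ in $\mathcal G$. No directed path leads from $b$ back to $a'$, so Lemma 2 gives $a\to b$ in $\mathcal G$. This is a contradiction.

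Thus $b$ has exactly one missing parent $a$, and $a$ has none:

$$
\mathrm{pa}_0(a)=\mathrm{pa}_{\mathcal G}(a),\qquad \mathrm{pa}_0(b)=\mathrm{pa}_{\mathcal G}(b)\cup\{a\}.
$$

These equalities show that $a-b$ is clean. Together with (1), they show that it satisfies the PANM.

*Claim 2. If the selected edge is clean, the iteration keeps $\mathcal G$ correct.*

Write the selected edge as $a-b$, with $a\to b$ in $\mathcal G_0$. Any directed path between its endpoints leads from $a$ to $b$, so Step 2 is right if there is one.

Suppose there is none, and let $k\in\mathrm{pa}_0(b)\setminus\{a\}$. If $k\to b$ in $\mathcal G$, then $k\to a$ by Lemma 2. If $k-b$, then $k$ is adjacent to $a$ by (2), and $k\notin\mathrm{nc}_{\mathcal G}(a)$ because the edge is clean, so again $k\to a$. Hence $\mathrm{pa}_{\mathcal G}(a)$ contains $\mathrm{pa}_0(b)\setminus\{a\}$. It consists of ancestors of $b$, so it is admissible. By Lemma 5, the PANM fails in the direction $b\to a$, and Step 2 draws $a\to b$.

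Step 3 is right by the definition of a clean edge. For Step 4, suppose $z\to x-y$ in a correct graph, with $z$ and $y$ nonadjacent. By (2), $y$ is not a missing parent of $x$, so $x\to y$ in $\mathcal G_0$. This proves the claim.

For (a), suppose every selected edge is clean. The graph stays correct by Claim 2, and the loop is never left early by Claim 1. Each iteration orients an edge, so the loop ends with $\mathcal G=\mathcal G_0$, and the final closure changes nothing. Conversely, if a selected edge is not clean, Step 3 directs an arrow from one of its endpoints to a true parent of that endpoint. This arrow is never changed.

For (b), take $\prec$ to be the ordering of Lemma 4. The edge constructed in Claim 1 is the unique undirected edge with the earliest later endpoint. Step 1 therefore selects it, and Claim 2 keeps the graph correct. By induction, every selected edge is clean, and (a) applies. ∎

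### B.2 Proof of Proposition 3

**Proof.** For Gaussian noise, $\nu''$ is a nonzero constant and $\nu'''=0$. The only term of (4) that depends on $y$ is then $\nu'\,(f'''-(f'')^2/f')$, and $\nu'$ is not constant in $y$. Condition 1 therefore holds for any smooth positive $p_X$, provided that $f'\neq0$ and $f'f'''\neq(f'')^2$ at some point.

This criterion covers $\sinh$ plus a constant, at $x=0$, and every polynomial of degree two. All densities in (3) are smooth and positive, so (3) is a restricted ANM. Its DAG is complete, so its CPDAG is the undirected triangle.

The variables $W=\sinh X_1$, $X_2$ and $X_3$ have pairwise covariances equal to $1$, so no two of $X_1,X_2,X_3$ are independent. The mixed derivatives of the joint log density are

$$
\partial_1\partial_2\log p=(1-2x_2)\cosh x_1,\qquad \partial_1\partial_3\log p=\cosh x_1,\qquad \partial_2\partial_3\log p=2x_2.
$$

None vanishes identically, so no two variables are independent given the third. This proves faithfulness.

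Since $X_2=W+\varepsilon_2$, we can write

$$
X_3=X_2^2+\tfrac12X_2+e,\qquad e=\tfrac12(W-\varepsilon_2)+\varepsilon_3.
$$

The variables $e$ and $X_2$ are jointly Gaussian and uncorrelated, hence independent. So $2-3$ satisfies the PANM with empty parent sets, and Condition 1 holds by the criterion above. The edge is not clean, because node $1$ is a common neighbor and a true parent of both endpoints. If the edge is selected, Step 3 draws the false arrows $2\to1$ and $3\to1$. ∎

### B.3 Proof of Lemma 4

**Proof.** Suppose $R$ contains the true parents of all its members, as $V$ does. It suffices to show that the removable nodes are exactly the sinks of $\mathcal G_0$ restricted to $R$. Indeed, a sink exists whenever $R$ is nonempty, and deleting it preserves the assumption on $R$.

A sink $v$ has no arrow into $R$ and satisfies $A(v)=\mathrm{pa}_0(v)$, so it is removable.

Now suppose $v$ is not a sink, and $\mathcal E$ has no arrow from $v$ into $R$. Let $b$ be the last node of $A(v)$ in some topological ordering of $\mathcal G_0$. Since $A(v)$ contains a child of $v$, the node $b$ comes after $v$. Hence $v$ is a missing parent of $b$ in $\mathcal E$.

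By (2) and the assumption on $R$, the set $A(v)\setminus\{b\}$ contains $\mathrm{pa}_0(b)\setminus\{v\}$. All its nodes precede $b$, so it is admissible for $v\to b$. By Lemma 5, $v$ is not removable. ∎

## References

- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *Uncertainty in Artificial Intelligence*, 1995.
- D. Choo and K. Shiragur. Subset verification and search algorithms for causal DAGs. arXiv:2301.03180, 2023.
- D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, Cognitive Systems Laboratory, UCLA, 1992.
- A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 13:2409–2464, 2012.
- P. Hoyer, D. Janzing, J. M. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems*, 21, 2008.
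- S. Huang. *Nonlinear Causal Discovery via Sequential Edge Orientation for Directed Acyclic Graphs and Mixed Graphs*. PhD thesis, UCLA, 2026.
- S. Huang and Q. Zhou. Nonlinear causal discovery through a sequential edge orientation approach. arXiv:2506.05590, 2025.
- C. Meek. Causal inference and causal explanation with background knowledge. *Uncertainty in Artificial Intelligence*, pages 403–410, 1995.
- J. M. Mooij, D. Janzing, J. Peters, and B. Schölkopf. Regression by dependence minimization and its application to causal inference in additive noise models. *International Conference on Machine Learning*, 2009.
- J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053, 2014.
- C. Schultheiss and P. Bühlmann. Assessing the overall and partial causal well-specification of nonlinear additive noise models. arXiv:2310.16502, 2023.
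- T. Verma and J. Pearl. Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence*, 1990.
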